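# Back to the ABCs: Nash Convergence through Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

The ABCs algorithm of D'Amico-Wong, Zhang, Lanctot and Parkes (2024) switches between Boltzmann Q-learning and counterfactual regret minimization according to a test for *child stationarity*. Their main theorem asserts that, given a perfect oracle for this test, the average policy converges to Nash equilibrium in two-player zero-sum games. We show that this statement is false: for every temperature and exploration schedule, some small game makes it fail with probability arbitrarily close to one. Its conclusion becomes true once the oracle certifies the whole subtree below a transition. With this correction, unchanged updates and the usual Hedge schedules, we prove almost sure convergence in every finite two-player zero-sum game with perfect recall. The proof is short, self-contained and uses no regret bound. It shows that the Q-values satisfy one approximate Bellman equation, which makes ABCs a form of fictitious play.

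## 1 Introduction

A learner should pay for game-theoretic reasoning only where its environment calls for it. Boltzmann Q-learning (BQL) updates along one trajectory, which suffices in a fixed environment. Counterfactual regret minimization (CFR) copes with a learning opponent, but it must branch over actions or accept noisier estimates (Zinkevich et al., 2007; Lanctot et al., 2009).

D'Amico-Wong et al. (2024), henceforth DZLP, designed ABCs to choose between the two at each transition. Their convergence argument combines the regret bound for Hedge, the CFR regret decomposition, a bootstrapped form of Monte Carlo CFR, limits of subgames, the minimax theorem and an induction with three cases.

We take a more direct route. ABCs backs up maxima, so its Q-values estimate the value of a *best response* to the opponent's past play. A softmax of these values is almost a best response, and players who almost best respond to each other's past play approach equilibrium. The only outside tools we need are Azuma's inequality and basic real analysis.

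We do not prove DZLP's statement verbatim, because it is false (Theorem 4.1). A stationary transition can lead to a state whose value keeps changing. The BQL update then reports that value late, and the delay makes play cycle. We therefore let the oracle accept a transition only if it and all transitions below it have always passed the test. Under this oracle we obtain the full conclusion, with probability one (Theorem 4.4). That proof consists of Section 3 and Appendix A and is independent of the counterexample.

### 1.1 Related Work

We know of no other proof, and no earlier correction, of DZLP's theorem. Fictitious play is due to Brown (1951) and its convergence to Robinson (1951). Leslie and Collins (2006) allow vanishing errors. Our Lemma 3.1 is a known case of their result, which we reprove by the classical duality-gap argument (Harris, 1998; Hofbauer and Sorin, 2006).

The idea of shortening convergence proofs by viewing no-regret dynamics as perturbed fictitious play is due to Viossat and Zapechelnyuk (2013), who work in normal form. Heinrich et al. (2015) and Ju et al. (2023) design extensive-form algorithms around fictitious play. What we add is the reduction for the sampled, partly bootstrapped updates of ABCs.

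That reduction uses the familiar comparison between following and being the leader (Kalai and Vempala, 2005), and a test-function argument modeled on Tanaka's formula for local time. The counterexample follows Shapley (1964) in exhibiting runs of geometrically growing length.

## 2 Preliminaries

### 2.1 Finite Extensive-Form Games

Fix a finite two-player zero-sum game with perfect recall. Rewards are undiscounted, as in DZLP's analysis of their CFR update and in all their experiments.

A *pair* $(s,a)$ is an infostate together with one of its actions. Let $\mathrm{ch}(s,a)$ be the set of infostates at which the same player can move next. By perfect recall, this relation arranges each player's infostates in a forest, to which the words *root*, *above* and *below* refer.

Given that $s$ is reached and $a$ is played under the joint policy $\pi$, let $T_\pi(\cdot\mid s,a)$ be the law of the next history $h'$ at which that player moves or the game ends. The history $h'$ determines the reward $r$ collected on the way.

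A player's *realization plan* $x$ assigns to $(s,a)$ the product of her own action probabilities up to and including $a$ (von Stengel, 1996). Thus $\sum_{a'}x(s',a')$ equals $x(s,a)$ if $s'\in\mathrm{ch}(s,a)$, and equals $1$ if $s'$ is a root. After appending a constant coordinate $1$ to each plan, player 1's expected payoff $u(x,y)$ is bilinear.

As usual for CFR, the *average policy* is the average $(\bar x_N,\bar y_N)$ of the first $N$ pairs of plans. It *converges to Nash equilibrium* if its exploitability $\max_x u(x,\bar y_N)-\min_y u(\bar x_N,y)$ tends to zero.

### 2.2 The ABCs Algorithm

ABCs keeps a counter $C(s)$ and two Q-tables, all initially zero. At the start of iteration $n$, every pair is labeled *stationary* or *nonstationary*, and $Q(s,a)$ denotes its entry in the corresponding table. The joint policy

$$\pi^n(a\mid s)\propto \exp\big(\tau_n\,C(s)\,Q(s,a)\big)$$

is fixed for the iteration. Each player independently samples play up to her first turn, if she has one, and calls the following routine there.

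> **Algorithm 1.** $\mathrm{Visit}(h)$, for a history $h$ in infostate $s$.
>
> 1. Increase $C(s)$ by one. Draw $a_{\rm traj}$ uniformly with probability $\epsilon_n$, and otherwise from $\pi^n(\cdot\mid s)$.
> 2. For each action $a$, sample the reward $r$ and next history $h'$, with infostate $s'$, and form a *target* $\xi(s,a)$:
>    - If $h'$ is terminal, set $\xi(s,a)=r$.
>    - Otherwise, if $(s,a)$ is stationary, set $\xi(s,a)=r+\max_{a'}Q(s',a')$. Then call $\mathrm{Visit}(h')$ if $a=a_{\rm traj}$.
>    - Otherwise, set $\xi(s,a)=r+\mathrm{Visit}(h')$.
>
>    Update $Q(s,a)\leftarrow Q(s,a)+(\xi(s,a)-Q(s,a))/C(s)$.
> 3. Return $\xi(s,a^*)$, where the *leader* $a^*$ maximizes the updated $Q(s,\cdot)$.

The nonstationary target is the MAX-CFR backup of DZLP's Corollary C.4. Their pseudocode writes it as a BQL target plus $C(s')$ times the child's increment. As in their Appendix C, we take that increment to be the change in the child's Q-value. The two forms then differ by $O(1/C(s'))$, and they agree when $s'$ has one action. Our proofs apply to both.

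**The perfect oracle.** A pair *passes the test at* $N\ge2$ if $T_{\pi^n}(\cdot\mid s,a)$ has the same average over $n\le\lfloor N/2\rfloor$ as over $\lfloor N/2\rfloor<n\le N$. DZLP's perfect oracle labels a pair stationary in iteration $N+1$ exactly when it passes at $N$. In the first two iterations there is nothing to compare, and every pair has the default label, stationary.

**The claim.** DZLP's Theorem 4.5, restated as Theorem 4.4 in their Appendix D, asserts that under this oracle the average policy converges to Nash equilibrium with high probability.

### 2.3 Notation and Averages

Write $C_n$, $Q_n$ and $a_n(s)$ for the counters, Q-values and leaders at the end of iteration $n$. Set

$$V_n(s)=\max_aQ_n(s,a),\qquad W_n(s,a)=C_n(s)Q_n(s,a).$$

Each infostate is visited at most once per iteration. Let $\xi_n(s,a)$ and $r_n(s,a)$ be the target and sampled reward in iteration $n$, both zero if $s$ is not visited. By induction from the leaves, all targets and Q-values are bounded by a constant $K$. Once the labels stop changing,

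$$W_n=W_{n-1}+\xi_n,\qquad \pi^{n+1}(a\mid s)\propto e^{\tau_{n+1}W_n(s,a)}.\tag{1}$$

Let $\eta_n(s)$ be the contribution of chance and the opponent to the probability of reaching $s$ under $\pi^n$. Let $g_n(s,a)$ be $\eta_n(s)$ times the mean reward under $T_{\pi^n}(\cdot\mid s,a)$. Both are polynomials in $\pi^n$. Put

$$R_n=\sum_{k\le n}\eta_k,\qquad G_n=\sum_{k\le n}g_k.$$

Up to a term independent of $x$, the total payoff of a plan $x$ against the opponent's first $n$ policies is $\sum_{s,a}x(s,a)G_n(s,a)$.

Given the past, $s$ is visited with probability $\eta_n(s)$ times the probabilities of drawing the required $a_{\rm traj}$ at the stationary pairs above it. Given a visit, the sample for $a$ has law $T_{\pi^n}(\cdot\mid s,a)$.

Azuma's (1967) inequality says that a martingale with $S_0=0$ and increments bounded by $b$ satisfies $\Pr(|S_n|\ge\lambda)\le2e^{-\lambda^2/(2nb^2)}$. By Borel–Cantelli, it gives the *law of large numbers*: for bounded adapted $e_n$, almost surely

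$$\sum_{n\le N}(e_n-\mathbb E_{n-1}e_n)=o(N).$$

Here $\mathbb E_{n-1}$ conditions on the first $n-1$ iterations.

## 3 Unifying Q-Learning and Fictitious Play

### 3.1 Fictitious Play

**Lemma 3.1.** *Suppose that, for each player, the total payoff of $\pi^{n+1}$ against the opponent's first $n$ policies is within $o(n)$ of the best possible. Then the average policy converges to Nash equilibrium.*

*Proof.* Let $\mathcal K$ be the compact convex set of pairs of plans. Define

$$B(w,z)=u(w_1,z_2)-u(z_1,w_2),\qquad \Phi(z)=\max_{w\in\mathcal K}B(w,z).$$

Then $B$ is bilinear and $B(z,z)=0$. The function $\Phi$ is Lipschitz and positively homogeneous, and on $\mathcal K$ it is the exploitability. Let $z^n\in\mathcal K$ represent $\pi^n$, and put $Z_n=z^1+\dots+z^n$. The hypothesis says that $\Phi(Z_n)-B(z^{n+1},Z_n)=o(n)$.

Interpolate $Z$ linearly and set $\zeta_N(t)=Z_{Nt}/N$ on $[0,1]$. Then $\dot\zeta_N\in\mathcal K$ almost everywhere, and

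$$\int_0^1\big(\Phi(\zeta_N)-B(\dot\zeta_N,\zeta_N)\big)\,dt\to0.$$

By Arzelà–Ascoli, every subsequence has a further subsequence converging uniformly to a Lipschitz path $\zeta$, with $\dot\zeta\in\mathcal K$ almost everywhere. The derivatives converge weakly, so the integral for $\zeta$ is zero. Its integrand is nonnegative, so $\Phi(\zeta)=B(\dot\zeta,\zeta)$ almost everywhere.

Thus, for almost every $t$, the nonnegative function $t'\mapsto\Phi(\zeta(t'))-B(\dot\zeta(t),\zeta(t'))$ vanishes and is differentiable at $t'=t$. Its derivative there is zero, which gives

$$\tfrac{d}{dt}\Phi(\zeta(t))=B(\dot\zeta(t),\dot\zeta(t))=0.$$

Hence $\Phi(\zeta(1))=\Phi(0)=0$, and therefore $\Phi(Z_N/N)\to0$. ∎

### 3.2 From Q-Values to Best Responses

The link with Q-learning is the approximate Bellman equation

$$R_n(s)Q_n(s,a)=G_n(s,a)+\sum_{s'\in\mathrm{ch}(s,a)}R_n(s')V_n(s')+o(n).\tag{2}$$

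**Lemma 3.2.** *Let $\epsilon_n=\epsilon>0$ and $n\tau_n\to\infty$. Almost surely, if the labels are eventually constant and (2) holds at every pair, then the average policy converges to Nash equilibrium.*

*Proof.* Multiply (2) by $x(s,a)$ and sum over one player's pairs. Uniformly over her plans $x$,

$$\sum_{s,a}x(s,a)G_n(s,a)=\sum_{s\text{ root}}R_n(s)V_n(s)-\sum_{s,a}x(s,a)R_n(s)\big(V_n(s)-Q_n(s,a)\big)+o(n).$$

The last sum is nonnegative for every plan. By Lemma 3.1, it suffices to show that it is $o(n)$ for the plan of $\pi^{n+1}$.

Since $\epsilon>0$, there is a constant $c>0$ such that $s$ is visited with conditional probability at least $c\,\eta_n(s)$. The law of large numbers gives

$$R_n(s)\le C_n(s)/c+o(n).\tag{3}$$

Put $\Delta=C_n(s)(V_n(s)-Q_n(s,a))$. By (1), the plan of $\pi^{n+1}$ satisfies

$$x(s,a)\Delta\le\Delta e^{-\tau_{n+1}\Delta}\le1/\tau_{n+1}=o(n).$$

Together with (3), this proves the lemma. ∎

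## 4 Relearning our ABCs

### 4.1 Child Stationarity Is Not Enough

At a stationary pair, $Q_n(s,a)$ averages the *past* values $V_k(s')$, whereas (2) asks for the *present* value $V_n(s')$. The two agree in the limit if $V_n(s')$ converges. Child stationarity concerns a single transition and does not ensure this.

**Theorem 4.1.** *Fix any schedules $\tau_n>0$ and $\epsilon_n\in[0,1]$, and any $p\in(0,1)$. There is a two-player zero-sum game with perfect recall, terminal rewards only and at most seven infostates, in which ABCs with two tables and the perfect oracle fails to converge to Nash equilibrium with probability at least $1-p$.*

The proof is in Appendix B. Its main example is matching pennies with forced moves between the two players' choices.

The example also locates a gap in DZLP's argument. Their Case 2 treats the play after a stationary pair as a separate game and identifies the limiting Q-value with the value of that game. But the opponent need not know that the pair was played, so her policy need not approach an equilibrium of that game.

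### 4.2 Detecting Subtree Stationarity

**Definition 4.2 (Subtree oracle).** The *subtree oracle* labels a pair stationary if it, and every pair below it, has passed every test so far.

This oracle uses only the answers of DZLP's oracle. The two coincide in a Markov decision process, where every test is passed. Looking below the pair is the substantive change, since remembering earlier tests is redundant for almost every schedule.

**Proposition 4.3.** *Draw the $\tau_n$ independently from distributions with densities. Almost surely, a pair that passes the test at $N$ has passed all earlier tests.*

*Proof.* Fix one of the countably many finite records of samples and labels. The record determines the tables, so $T_{\pi^n}(\cdot\mid s,a)=f_n(\tau_n)$, where $f_n$ is real analytic and $f_n(0)$ is the law under uniform play. The test at $N$ is an equation $\sum_{n\le N}w_nf_n(\tau_n)=0$ with all $w_n\neq0$. If some $f_n$ is nonconstant, its solutions form a null set. Otherwise all $N$ laws are equal, and all earlier tests were passed. ∎

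### 4.3 Convergence Guarantee

Call the labels of a run *sound* if they are eventually constant and, from then on, every pair below a stationary pair is stationary. The subtree oracle always gives sound labels: each label changes at most once, and the second condition is built in.

**Theorem 4.4.** *Consider any finite two-player zero-sum game with perfect recall. Let $\epsilon_n=\epsilon>0$, and let $\tau_n$ decrease to $0$ with $n\tau_n\to\infty$. With the subtree oracle, the average policy of ABCs converges to Nash equilibrium almost surely. With DZLP's oracle, it does so almost surely on the event that the labels are sound.*

DZLP's statement leaves the schedules unspecified. The conditions on $\tau_n$ here are the usual ones for Hedge to have vanishing regret, and $\tau_n=n^{-1/2}$ satisfies them.

By Lemma 3.2, only (2) remains to be checked, which we do in Appendix A. At a stationary pair it follows from the law of large numbers. At a nonstationary pair the targets telescope, apart from an error when a leader changes. The proof works equally well with a single Q-table.

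## 5 Conclusion

ABCs converges when its Q-values keep up with a best response to the opponent's average policy. Stationarity of a whole subtree guarantees this, while stationarity of one transition does not.

Our result has three limitations. First, the subtree oracle branches in a stationary stage that precedes a nonstationary one, so it gives up some of the savings that motivated ABCs. Second, like DZLP's statement, ours has no rate, and fictitious play itself can converge at arbitrarily slow polynomial rates (Abernethy et al., 2026). Third, we leave open the constant schedule $\tau_n=1$ under the subtree oracle, although Remark A.4 covers it after a one-line change to the backup.

## A Convergence of ABCs

We prove Theorem 4.4. Statements about ABCs below hold almost surely on the event that the labels are sound. "Stationary" refers to the final label, and one-step identities hold for all large $n$. We apply the law of large numbers only to sequences defined on every run, so no conditioning on this event is involved. Sums over $s'$ range over $\mathrm{ch}(s,a)$.

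### A.1 Stationary Pairs

**Lemma A.1.** *If $(s,a)$ is stationary, then $Q_n(s,a)$ converges and (2) holds.*

*Proof.* Let $\mu_N$ be the average of the first $N$ laws $T_{\pi^n}(\cdot\mid s,a)$. For all large $N$ the pair passes the test, so $\mu_N=\mu_{\lfloor N/2\rfloor}$. Hence $\mu_N$ takes finitely many values. Since $\mu_N-\mu_{N-1}\to0$, it is eventually constant, and so is the $N$th law $N\mu_N-(N-1)\mu_{N-1}$.

Let this final law have mean reward $\bar r$ and child probabilities $P(s')$. Then

$$G_n(s,a)=\bar r\,R_n(s)+O(1),\qquad R_n(s')=P(s')R_n(s)+O(1).$$

All pairs below $(s,a)$ are stationary, so by induction from the leaves each $V_n(s')$ has a limit $V(s')$.

If $s$ is visited infinitely often, then $Q_n(s,a)$ is the average of its targets up to $o(1)$. The law of large numbers along the visits gives $Q_n(s,a)\to\bar r+\sum_{s'}P(s')V(s')$, and multiplying by $R_n(s)\le n$ yields (2). Otherwise $Q_n(s,a)$ is eventually constant, and (3) makes every term of (2) $o(n)$. ∎

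### A.2 Changes of Leader

Call a bounded sequence $e_n$ *negligible* if $\sum_{n\le N}|e_n|=o(N)$. By Cauchy–Schwarz, this holds exactly when $e_n^2$ is negligible. If $e_n$ is adapted and negligible, then so is $\mathbb E_{n-1}e_n$, by the law of large numbers for $|e_n|$.

Call a bounded sequence *slow* if its increments are negligible. Negligible sequences, convergent sequences, and sums and products of slow sequences are slow.

The next lemma says that a walk with slow drift does almost none of its moving near zero.

**Lemma A.2.** *Let $D_n$ and $\xi_n$ be adapted, with $|\xi_n|\le b$, and put $m_n=\mathbb E_{n-1}\xi_n$. Almost surely, if $m_n$ is slow and $D_n-D_{n-1}=\xi_n$ for all large $n$, then for every $L$ both $m_n\mathbf 1\{|D_{n-1}|\le L\}$ and $\xi_n\mathbf 1\{|D_{n-1}|\le L\}$ are negligible.*

*Proof.* Let $f$ be smooth, with $f$, $f'$ and $f''$ bounded. Taylor's formula gives

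$$f(D_n)-f(D_{n-1})=f'(D_{n-1})\xi_n+\tfrac12f''(D_n^*)\xi_n^2,\qquad |D_n^*-D_{n-1}|\le b.$$

Multiply by $\lambda_n$, where either $\lambda_n=m_n$ or $\lambda_n=1$, and sum. Since $\lambda_n$ is slow, summation by parts makes the left side $o(N)$. The law of large numbers then gives

$$\sum_{n\le N}\lambda_n\Big(f'(D_{n-1})m_n+\tfrac12f''(D_n^*)\xi_n^2\Big)=o(N).\tag{4}$$

First take $\lambda_n=m_n$ and $f(x)=J\arctan(x/J)$, for an integer $J\ge L$. Here $f'\ge\frac12\mathbf 1_{[-L,L]}$ and $|f''|\le1/J$, so

$$\limsup_N\frac1N\sum_{n\le N}m_n^2\,\mathbf 1\{|D_{n-1}|\le L\}\le b^3/J.$$

Letting $J\to\infty$ proves the first assertion for every $L$.

Next take $\lambda_n=1$ and $f(x)=\sqrt{1+x^2}-\sqrt{J^2+x^2}$. Since $f'$ vanishes at infinity, the first assertion makes $f'(D_{n-1})m_n$ negligible. Since $f''(x)\ge(1+x^2)^{-3/2}-1/J$, equation (4) gives

$$\limsup_N\frac1N\sum_{n\le N}\xi_n^2\,\mathbf 1\{|D_{n-1}|\le L\}\le\big(1+(L+b)^2\big)^{3/2}\,b^2/J.$$

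Let $J\to\infty$ again. ∎

Call $s$ *open* if no pair above it is stationary. An open $s$ is visited with conditional probability $\eta_n(s)$. If $(s,a)$ is nonstationary, soundness makes $s$ and all of $\mathrm{ch}(s,a)$ open, and Algorithm 1 gives

$$\xi_n(s,a)=r_n(s,a)+\sum_{s'}\xi_n(s',a_n(s')).\tag{5}$$

Put $m_n(s,a)=\mathbb E_{n-1}\xi_n(s,a)$, and define

$$d_n(s)=\xi_n(s,a_n(s))-\xi_n(s,a_{n-1}(s)),\qquad v_n(s)=m_n(s,a_{n-1}(s)).$$

**Lemma A.3.** *If $s$ is open, then $d_n(s)$ is negligible and $v_n(s)$ is slow.*

*Proof.* The exponents in (1) change by at most $K\tau_n+Kn(\tau_n-\tau_{n+1})$ per iteration. These bounds sum to at most $2K\sum_{n\le N}\tau_n=o(N)$. Since softmax is Lipschitz, $\pi^n$ is slow, and hence so are $\eta_n$ and $g_n$.

We induct from the leaves. For each action $a$, the definition of the targets gives

$$m_n(s,a)=g_n(s,a)+\begin{cases}\sum_{s'}\eta_n(s')V_{n-1}(s')&\text{if }(s,a)\text{ is stationary},\\ \sum_{s'}\big(v_n(s')+\mathbb E_{n-1}d_n(s')\big)&\text{otherwise}.\end{cases}$$

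This is slow, by Lemma A.1 in the first case and by induction in the second.

Apply Lemma A.2 to $D_n=W_n(s,a)-W_n(s,a')$ for any two actions $a,a'$. If the leader changes from $a$ to $a'$ in iteration $n$, then $D_{n-1}\ge0\ge D_n$, so $|D_{n-1}|\le2K$. Hence both $d_n(s)$ and $m_n(s,a_n(s))-m_n(s,a_{n-1}(s))$ are negligible. The latter differs from $v_{n+1}(s)-v_n(s)$ by $(m_{n+1}-m_n)(s,a_n(s))$, which is also negligible. So $v_n(s)$ is slow. ∎

### A.3 Proof of Theorem 4.4

Let $(s,a)$ be nonstationary and $s'\in\mathrm{ch}(s,a)$. In iteration $n$, the change in $\max_{a'}W_n(s',a')=C_n(s')V_n(s')$ is at least the old leader's target and at most the new leader's target. These targets differ by $d_n(s')$, which is negligible by Lemma A.3. Summing (5) therefore gives

$$C_n(s)Q_n(s,a)=\sum_{k\le n}r_k(s,a)+\sum_{s'}C_n(s')V_n(s')+o(n).$$

All these infostates are open. By the law of large numbers, we may replace $C_n$ by $R_n$, and the sum of rewards by $G_n(s,a)$, at a cost of $o(n)$. This gives (2).

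Lemma A.1 gives (2) at the remaining pairs, and Lemma 3.2 completes the proof. ∎

**Remark A.4.** Suppose that Visit instead returns the change in $C(s)\max_aQ(s,a)$ during the call. Then the sum above telescopes exactly, and Lemmas A.2 and A.3 are unnecessary. For this variant the only condition needed on $\tau_n$ is $n\tau_n\to\infty$, which allows $\tau_n=1$.

## B Delayed Matching Pennies

We prove Theorem 4.1, beginning with a deterministic statement about best responses to a delayed signal.

### B.1 Delay Sustains a Cycle

Given $M>0$ and sequences $x_n,y_n\in[-1,1]$, put

$$X_n=\sum_{k=1}^nx_k,\qquad Y_n=\sum_{k=1}^ny_k,\qquad U_n=M+\sum_{k=1}^n\frac{Y_k}{k}.$$

**Lemma B.1.** *There is an absolute constant $\delta>0$ with the following property. If $M\ge1/\delta$ and*

$$\sum_{k=0}^{n-1}\big(|U_k|-x_{k+1}U_k+|X_k|+y_{k+1}X_k\big)\le\delta(n+M)^2\quad\text{for all }n,\tag{6}$$

*then $|Y_n|\ge n/3$ for infinitely many $n$.*

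*Proof.* Call $m$ a *turn* if $|X_m|\le1$ and, for some sign $\sigma$, both $\sigma Y_m\ge m/3$ and $\sigma U_m\ge0$. Time $0$ is a turn. It suffices to show that, for small $\delta$, every turn with $m=0$ or $m\ge M$ is followed by a turn later than $\Lambda=\max(m,M)$.

Suppose not, and take counterexamples with $\delta\to0$, so that $\Lambda\to\infty$. Multiply $X,Y,U$ by $\sigma$, interpolate linearly, and divide time and space by $\Lambda$. A subsequence converges locally uniformly on $[t_0,\infty)$, where $t_0=m/\Lambda\in\{0,1\}$, to $1$-Lipschitz paths that we again call $X,Y,U$. Passing to the limit in (6) as in Lemma 3.1, and in the definition of $U_n$, gives almost everywhere

$$U\dot X=|U|,\qquad X\dot Y=-|X|,\qquad \dot U=Y/t.$$

Moreover $X(t_0)=0$, $c:=Y(t_0)\ge t_0/3$ and $U(t_0)\ge0$. If $t_0=0$, then $c=0$ and $U(0)=1$.

In either case $U>0$ just after $t_0$. While this lasts, $X=t-t_0$ and $Y=c-(t-t_0)$. So $U$ reaches zero at a first time $t_0+\ell>t_0$. If $t_0=0$, then $\ell=1$. If $t_0=1$, then

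$$0\ge-U(1)=\int_0^\ell\frac{c-v}{1+v}\,dv\ge\int_0^\ell\frac{c-v}{1+c}\,dv.$$

In both cases $\ell\ge2c$.

At time $t_0+\ell$ we have $X=\ell$ and $Y<0$. While $X$ stays positive, $Y$ keeps falling, so $U<0$ and $\dot X=-1$. Thus $X$ crosses zero with slope $-1$ at $t_1=t_0+2\ell>1$, and $U(t_1)<0$. Also

$$-Y(t_1)=2\ell-c\ge\tfrac32\ell,\qquad t_1\le3c+2\ell\le\tfrac72\ell,$$

so $-Y(t_1)\ge3t_1/7>t_1/3$. All sufficiently late members of the subsequence therefore have a turn at time $(t_1+o(1))\Lambda$, a contradiction. ∎

### B.2 Proof of Theorem 4.1

**Case 1: for some $J$, the set $\{n:n\tau_n\le J\}$ has positive upper density.** Let player 1 make a single choice between rewards $1$ and $0$. In every iteration of that set she chooses $0$ with probability at least $1/(1+e^J)$. The exploitability of her average policy does not tend to zero.

**Case 2: all these sets have density zero.** Put $q=p/36$ and $\kappa=2qM$. We will choose $M$ large and then $\theta\in(0,1)$ small. The game has three stages.

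1. Player 1, at infostate $s_0$, chooses $a\in\{+1,-1\}$.
2. With probability $1-q$, chance takes the *short route*, directly to stage 3. Otherwise it takes the *long route*, on which player 1 passes through two infostates with one action each. If $a=+1$, these are $s_+$ and then $s_1$. If $a=-1$, they are $s_-$ and then one of $s_2,s_3$, chosen by a fair coin.
3. Player 2, who has a single infostate $s_*$, chooses $b\in\{+1,-1\}$. Player 1 receives $\kappa+ab$ on the long route and $\kappa+\theta(2a-b)$ on the short route.

The short route will control the labels. The constant $\kappa$ is strategically irrelevant, but it starts the cycle because the tables begin at zero. Let $x_n$ and $y_n$ be the means of $a$ and $b$ under $\pi^n$.

**The labels.** The pairs at $s_\pm$ have fixed transition laws and are always stationary. The pairs at $s_0,s_1,s_2,s_3$ pass the test exactly when the two half-averages of $y_n$ agree. Those at $s_*$ pass exactly when the half-averages of $x_n$ agree.

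Let $E$ be the event that all 18 routes sampled in the first six iterations are short. Then $\Pr(E)\ge1-p/2$. On $E$ we have $x_1=y_1=0$ and $x_2,y_2>0$. So iteration 3 uses the empty nonstationary table at $s_0$ and $s_*$, and $x_3=y_3=0$.

Fix a finite record of samples and labels that can arise on $E$, and regard its table entries as functions of $\theta\in\mathbb R$. At $s_0$ and at $s_*$, the target for $+1$ minus the target for $-1$ is affine in $\theta$ with nonnegative slope. The slope is positive in iterations 1 and 3, which are the first updates of the two tables. Hence $x_n$ and $y_n$ are analytic in $\theta$, and for $n\notin\{1,3\}$ they tend to $1$ as $\theta\to\infty$.

For $N\ge6$, each difference of half-averages is therefore a nonzero analytic function of $\theta$, with countably many zeros. There are countably many records. So for $\theta$ outside a countable set, on $E$, all pairs except those at $s_\pm$ are nonstationary from iteration 7 onward. We take such a $\theta$ and condition on $E$. From then on every sampled child is visited, whatever $\epsilon_n$ is.

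**The Q-values.** For $j=1,2,3$, let $I_n(j)$ indicate a visit to $s_j$ in iteration $n$. Its conditional mean is $q_j$, where $(q_1,q_2,q_3)=(q,q/2,q/2)$. Let $\bar b_n(j)$ be the average of the actions $b$ sampled from $s_j$ so far, or zero before the first visit.

When the long route from $(s_0,a)$ leads to $s_j$, the stationary pair in between passes up the old Q-value of $s_j$. The target at $s_0$ is thus $\kappa+a\,\bar b_{n-1}(j)$, less $\kappa$ on the first visit to $s_j$. Define

$$\hat U_n=\frac{W_n(s_0,+1)-W_n(s_0,-1)}{2q},\qquad \hat X_n=\frac{W_n(s_*,-1)-W_n(s_*,+1)}{2q}.$$

In the nonstationary table both numerators are $O(1)$ after iteration 6, because $\kappa$ cancels. Afterwards they evolve as follows.

- The first changes by $\sum_jI_n(j)\bar b_{n-1}(j)+O(\theta)$, apart from three first-visit terms whose total is $-\kappa+2\kappa=2qM$.
- The second changes by $2a\,\mathbf 1\{\text{long route}\}+O(\theta)$, using player 2's sample. The main term has conditional mean $2qx_n$.

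Apply Azuma's inequality to these two main terms, to each $I_n(j)$, and to each $I_n(j)$ times the action $b$ sampled at $s_j$. All eight sequences are bounded by $2$. A union bound gives an $L$, depending only on $p$, such that with probability at least $1-p/2$ all their centered partial sums are at most $Ln^{2/3}$ in absolute value for every $n$.

On this event all three $s_j$ have been visited by some time $n_1\ge7$, and $\bar b_n(j)=Y_n/n+o(1)$. Hence, for $n\ge n_1$,

$$|\hat U_n-U_n|+|\hat X_n-X_n|\le O(\theta n/q)+o(n).\tag{7}$$

The $O$-constant is absolute. Both $n_1$ and the $o(n)$ bound can be chosen to depend only on $p$, and not on $M$ or $\theta$.

**The cycle.** By (1),

$$x_{k+1}=\tanh(q\tau_{k+1}\hat U_k),\qquad y_{k+1}=-\tanh(q\tau_{k+1}\hat X_k).$$

For $\beta>0$ and real $w,\hat w$,

$$|w|-w\tanh(\beta\hat w)\le2|w-\hat w|+2|\hat w|e^{-2\beta|\hat w|}\le2|w-\hat w|+1/\beta.$$

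So by (7), for $k\ge n_1$ the $k$th summand in (6) is at most $O(\theta k/q)+o(k)+2/(q\tau_{k+1})$. For every $k$ it is also at most $4(k+M)$.

By the assumption of Case 2, the summand is therefore at most $(k+M)\big(O(\theta/q)+e_k\big)$, where $e_k\in[0,4]$ is a deterministic negligible sequence independent of $M$ and $\theta$.

Choose $M\ge1/\delta$ so large that $\sum_{k<n}e_k\le\delta(n+M)/2$ for all $n$. Then choose $\theta<q/72$ outside the countable exceptional set, small enough that the $O(\theta/q)$ term is at most $\delta/2$. Now (6) holds, and Lemma B.1 gives $|Y_n|/n\ge1/3$ infinitely often.

When the actions have means $x$ and $y$, the expected payoff is $\kappa+qxy+(1-q)\theta(2x-y)$. The exploitability is thus at least $q(|x|+|y|)-6\theta$. With probability at least $1-p$, the average policy has exploitability at least $q/4$ infinitely often. ∎
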